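# The Spectrum of Discontinuous Kernel Matrices in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be i.i.d. points with an arbitrary density on a manifold of fixed dimension $d\ge2$. Let $K$ be a fixed Hermitian kernel, locally bounded and locally of bounded variation, whose discontinuities, apart from a negligible set, are jumps across a smooth hypersurface. We prove that the eigenvalue distribution of $n^{-(d-1)/(2d)}(K(X_i,X_j))_{i\ne j}$ converges almost surely to a deterministic law, which has a density away from the origin. No group invariance is assumed, and all bounded semialgebraic Hermitian kernels are covered. If the jump and the rotational curvature of the hypersurface are non-zero almost everywhere, the mass at the origin is given by a matching formula of Hall type. For smooth compactly supported densities, the limit is non-trivial exactly when the data meet a curved jump. It then has a power tail of index $2d/(d+1)$, with the same constant as in a Weyl law that we prove for the integral operator of $K$.

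## 1. Introduction

Many spectral methods of data analysis start from a matrix

$$A_{ij}=\begin{cases}K(X_i,X_j),&i\ne j,\\0,&i=j,\end{cases}\tag{1.1}$$

built from i.i.d. data points. Often $K$ is discontinuous. Thresholding a correlation, joining points within a given distance, and aligning two images optimally all produce jumps.

When the dimension grows with $n$, the effect of a jump is well understood for inner-product kernels. El Karoui [12] showed that smooth kernels behave like linear ones. Cheng and Singer [7] found that non-smooth kernels, such as $\mathrm{Sign}(X_i^TX_j)$, have a different limiting spectrum. Later work treats non-Gaussian data [9], the spectral norm [13], and sample sizes polynomial in the dimension [10, 19]. These results use the near-orthogonality of high-dimensional data.

In fixed dimension, the basic result is due to Koltchinskii and Giné [17]: the spectrum of $A/n$ converges to that of the integral operator $T$ with kernel $K$. Cheng and Singer set their sign kernel example against this result. It has been developed for geometric graphs [1, 6, 14, 20] and discontinuous kernels [8], and refined to relative error bounds under regularity assumptions [3, 25]. On the scale $n$, however, almost all eigenvalues collapse to zero. Non-trivial limiting distributions are known when the range of the kernel shrinks to the spacing of the sample [6, 20], and approximate ones have been proposed for wave kernels [24]. None of these works gives the distribution of a typical eigenvalue for a fixed discontinuous kernel, even for the sign kernel on $S^2$.

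We answer this question for general kernels with jumps in every dimension $d\ge2$. Neighboring sample points are about $n^{-1/d}$ apart, so their rows differ by a jump in about $n^{1-1/d}$ places. This suggests the scale $n^{(d-1)/(2d)}$. Our results are as follows.

- On this scale the spectrum has a limit, for any density of the data (Thm. 3.1).
- For smooth compactly supported densities, a curvature condition decides whether the limit is non-trivial. The tails of the limit match a Weyl law for $T$. When the Weyl constant is positive, the Koltchinskii–Giné approximation has vanishing relative error for all diverging indices $j=o(n)$ (Thm. 3.2).
- If the jump and the curvature are non-zero almost everywhere, the fraction of eigenvalues below this scale is given by an explicit formula (Thm. 3.3). It is zero for the sign kernel with uniform data on a sphere.

Without symmetry there is no explicit eigenbasis in which to expand $K$. We instead write the jump as an oscillatory integral, so that each moment of the matrix becomes a sum of oscillatory integrals indexed by closed walks. Their critical sets can be very irregular. The key observation (Lemma 4.2) is that the rank of the Hessian is always large enough to compensate for the normalization.

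Several tools are borrowed. Rotational curvature is due to Phong and Stein [22], and the $L^2$ bound to Hörmander [15]. Piecewise constant approximation of kernels follows Birman and Solomyak [4]. Sets of closed orbits of positive measure play the same role here as in spectral asymptotics [11, 23]. Lemma 4.2 is a stationary phase counterpart of the graph sum bounds of [21]. For matrices with independent entries, zero blocks are known to govern the atom at the origin [18].

Sec. 2 reviews oscillatory integrals. Sec. 3 states the theorems and gives examples. The proofs are in Sec. 4, with technical lemmas in the appendices, and Sec. 5 lists open problems.

**Notations.** We put

$$\alpha=\frac{d+1}2,\qquad \beta=\frac{2d}{d+1},\qquad \gamma=\frac{d-1}{2d}.$$

For matrices and operators, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ are the operator, Hilbert–Schmidt and trace norms, and $\lambda_j$ is the $j$-th largest eigenvalue. $ESD_A$ is the empirical distribution of the eigenvalues of $A$. $\mathcal H^m$ is Hausdorff measure, $\mathcal H=\mathcal H^{2d-1}$, and $\delta_0(\Phi)$ is the measure $\mathcal H/|\nabla\Phi|$ on $\{\Phi=0\}$. Constants $C$ never depend on $n$ or $h$.

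## 2. Review of Oscillatory Integrals

The two lemmas of this section follow from classical results. They are proved in Appendix A.

### 2.1. Rotational Curvature

For a smooth real function $\Phi(x,y)$ on an open subset of $\mathbb R^d\times\mathbb R^d$, put

$$\mathcal M\Phi=\det\begin{pmatrix}\Phi&\Phi_y^T\\ \Phi_x&\Phi_{xy}\end{pmatrix}.$$

A hypersurface $\{\Phi=0\}$, with $\nabla\Phi\neq0$, is *curved* at a point if $\mathcal M\Phi\ne0$ there. This property does not depend on the defining function or on the coordinates in either factor. It implies $\Phi_x\ne0$ and $\Phi_y\ne0$. Both projections of the curved part to $\mathbb R^d$ are therefore submersions, and they pull null sets back to $\mathcal H$-null sets.

Let $b(x,y,\tau)$ be smooth and compactly supported, with $\mathcal M\Phi\ne0$ on its support. For $0<h\le1$ define

$$b_h(x,y)=\int_{\mathbb R}b(x,y,\tau)e^{i\tau\Phi(x,y)/h}\,d\tau.\tag{2.1}$$

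We identify a kernel with its operator on $L^2(\mathbb R^d)$.

**Lemma 2.1.** *In (1) and (2), assume that $b$ vanishes near $\tau=0$.*

1. *$\|b_h\|\le Ch^\alpha$. The constant is uniform over amplitudes with a common support and bounded derivatives.*
2. *Given points $x_1,\dots,x_n$, let $D_i$ be the number of them in the cube of the grid $h\mathbb Z^d$ that contains $x_i$. The matrix $\big(b_h(x_i,x_j)/\sqrt{D_iD_j}\big)$ has norm at most $Ch^{\alpha-d}$. The map $v\mapsto\sum_jb_h(\cdot,x_j)v_j/\sqrt{D_j}$ from $\mathbb C^n$ to $L^2$ has norm at most $Ch^{1/2}$.*
3. *For any $b$, $\sup_y\int|b_h(x,y)|dx\le Ch$. As $h\to0$, $h^{-1}b_h$ converges in operator norm to the compact operator with kernel $2\pi b(x,y,0)\delta_0(\Phi)$.*

### 2.2. Stationary Phase

For a real symmetric matrix, $\det'$ is the product of the non-zero eigenvalues and $\operatorname{sgn}$ is the signature. The next lemma does not require the critical set to be a manifold.

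**Lemma 2.2.** *Let $B\in C_c^\infty(\mathbb R^m)$, let $\Psi$ be smooth and real near $\operatorname{supp}B$, and let $0\le r<m$ be an integer. Suppose that $\Psi=0$ and $\operatorname{rank}\Psi''\ge r$ on the set $\mathcal C$ of critical points in $\operatorname{supp}B$. Then*

$$\lim_{h\to0}h^{-r/2}\int e^{i\Psi/h}B=(2\pi)^{r/2}\int_{\mathcal C}\frac{e^{i\pi\operatorname{sgn}(\Psi'')/4}}{|\det'\Psi''|^{1/2}}\,B\,d\mathcal H^{m-r}.\tag{2.2}$$

## 3. Random Kernel Matrices with Jumps

### 3.1. Model and Notations

Let $\Omega$ be a smooth Riemannian manifold of dimension $d\ge2$, without boundary and not necessarily compact or connected. The points $X_1,X_2,\dots$ are i.i.d. with law $\mathsf P(dx)=q(x)dx$. The kernel $K:\Omega^2\to\mathbb C$ is Borel, does not depend on $n$, and satisfies $K(y,x)=\overline{K(x,y)}$. The matrix $A$ is given by Eq. (1.1), and $T$ is the operator with kernel $K$ on $L^2(\mathsf P)$.

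### 3.2. Statement of the Main Theorems

We always assume the following condition.

**(C.Jump)** $K$ is locally bounded and locally of bounded variation. There are a closed $\mathcal H$-null set $Z\subset\Omega^2$ and a $C^\infty$ embedded hypersurface $\Sigma$, closed in $\Omega^2\setminus Z$, both invariant under $(x,y)\mapsto(y,x)$. The kernel is continuous off $\Sigma\cup Z$, and near each point of $\Sigma$ it extends continuously from either side.

Let $J$ be the difference of the two extensions, defined up to sign. Let $\Sigma^*$ be the open subset of $\Sigma$ on which $J\ne0$ and $\Sigma$ is curved. Two further conditions are used only where stated.

**(C.Density)** $q$ is smooth and compactly supported.

**(C.Curved)** $\mathcal H(\Sigma\setminus\Sigma^*)=0$.

**Theorem 3.1 (the limiting spectrum).** *Under (C.Jump), $ESD_{n^{-\gamma}A}$ converges weakly, almost surely, to a deterministic probability measure $\mu$. On $\mathbb R\setminus\{0\}$, $\mu$ has a density bounded by $1/(\gamma|t|)$.*

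**Theorem 3.2 (from the top of the spectrum to the bulk).** *Under (C.Jump) and (C.Density), there are constants $c_\pm\in[0,\infty)$ with the following properties.*

1. *As $\lambda\downarrow0$, the number of eigenvalues of $\pm T$ above $\lambda$ is $(c_\pm+o(1))\lambda^{-\beta}$.*
2. *If $c_\pm>0$, $j\to\infty$ and $j/n\to0$, then $\lambda_j(\pm A)/(n\lambda_j(\pm T))\to1$ in probability.*
3. *As $t\to\infty$, $t^\beta\mu\{\lambda:\pm\lambda>t\}\to c_\pm$.*
4. *If $\Sigma^*$ meets $\{q(x)q(y)>0\}$, then $c_++c_->0$. Otherwise $\mu$ is the point mass at $0$.*

**Theorem 3.3 (the mass at the origin).** *Under (C.Jump) and (C.Curved),*

$$\mu\{0\}=\Delta:=\sup\big\{\mathsf P(U)+\mathsf P(V)-1:\ U,V\subset\Omega\text{ Borel},\ \mathcal H(\Sigma\cap(V\times U))=0\big\}.$$

**Remark 3.4.** The number $\Delta$ measures the failure of Hall's marriage condition for the relation $\Sigma$. It vanishes if $\Sigma$ carries a probability measure that is absolutely continuous with respect to $\mathcal H$ and has both marginals equal to $\mathsf P$. In that case Thm. 3.3 shows that $\mu$ is absolutely continuous. For each $\epsilon>0$, all but $\epsilon n$ eigenvalues then eventually have modulus in $[n^\gamma/C_\epsilon,\,C_\epsilon n^\gamma]$.

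**Remark 3.5.** The proof identifies $\mu$. Under (C.Density), it is the weak limit of laws $\mu_\epsilon$ that are determined by the moments in Eq. (4.5). For a general density one takes a further limit in $q$.

### 3.3. Examples

#### 3.3.1. Example: sign and threshold kernels on the sphere

Let $\mathsf P$ be uniform on $S^d$ and $K=\mathbf 1\{x^Ty>\cos\vartheta\}$, with $0<\vartheta<\pi$. For $\Phi=x^Ty-\cos\vartheta$, normal coordinates give $|\mathcal M\Phi|=\sin^2\vartheta$ on $\Sigma$. The invariant probability measure on $\Sigma$ has uniform marginals. Hence $\mu$ is absolutely continuous, with tail index $\beta$. The same holds for $\mathrm{Sign}(x^Ty)$. This covers the sign kernel of [7] for Gaussian data in any fixed dimension $p=d+1\ge3$.

The tail constant depends on the arithmetic of $\vartheta$. By the Funk–Hecke formula and Darboux's asymptotics [26, Thm. 8.21.8], the eigenvalue of $T$ on harmonics of degree $l$ is

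$$C_d(\sin\vartheta)^{(d-1)/2}\,l^{-\alpha}\big(\sin(l\vartheta+\phi)+o(1)\big),\qquad\phi=\tfrac{d-1}2\left(\vartheta-\tfrac\pi2\right).$$

Its multiplicity is asymptotic to $2l^{d-1}/(d-1)!$. Therefore

$$c_++c_-=C_d'(\sin\vartheta)^{\beta(d-1)/2}\lim_{L\to\infty}\frac1L\sum_{l\le L}|\sin(l\vartheta+\phi)|^\beta.$$

In the expansion $|\sin s|^\beta=g_0-\sum_{k\ge1}g_k\cos2ks$, we have $g_k>0$ and $g_{k+1}/g_k=(k-\beta/2)/(k+1+\beta/2)<1$ for $k\ge1$. The average above equals $g_0$ when $\vartheta/\pi$ is irrational. When $\vartheta/\pi$ has denominator $b$ in lowest terms, it equals $g_0-\sum_{j\ge1}g_{jb}\cos(2jb\phi)$. Since $2b\phi\in\frac\pi2\mathbb Z$, this last sum is either positive or alternating with strictly decreasing terms, so it is non-zero. Thus the tail constant is continuous at irrational $\vartheta/\pi$ and discontinuous at every rational one.

#### 3.3.2. Example: thresholded Gaussian inner products

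Let $X_i\sim\mathcal N(0,p^{-1}I_p)$ with $p=d\ge2$ fixed, and $K=\mathbf 1\{x^Ty>c\}$ with $c\ne0$. Here $\mathcal M(x^Ty-c)=-c$, and Thm. 3.3 gives

$$\mu\{0\}=\sup_{r>0}\big(\Pr[|X_1|\le r]-\Pr[|X_1|>|c|/r]\big)\in(0,1).$$

For the lower bound, take $U$ and $V$ to be centered balls. For the upper bound, let $u(r)$ and $v(r)$ be the fractions of the sphere of radius $r$ occupied by an admissible pair $U,V$. Rotational invariance gives $u(r)+v(r')\le1$ for almost all $r,r'$ with $rr'>|c|$. So unless one of the sets $\{u>t\}$ and $\{v>1-t\}$ is null, the product of their essential suprema is at most $|c|$. Now integrate over $t\in(0,1)$.

#### 3.3.3. Example: semialgebraic kernels

Every locally bounded semialgebraic Hermitian kernel on $\mathbb R^d$ satisfies (C.Jump), by standard facts from [5]. Its real and imaginary parts have boundedly many monotone pieces on lines parallel to the axes, which gives locally bounded variation. A stratification provides $\Sigma$. One-sided cluster sets along $\Sigma$ are connected, and the frontier of the graph has dimension at most $2d-1$. Hence the cluster sets are single points outside a set of dimension at most $2d-2$, whose closure we add to $Z$.

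This class contains the geometric graph kernel $\mathbf 1\{|x-y|<r\}$, which also satisfies (C.Curved). It also contains the complex alignment kernel discussed in [7, Sec. 5], for a linear action of $SO(2)$ in fixed dimension, with the value $0$ when the best rotation is not unique.

## 4. Proof of the Main Theorems

We begin with three reductions.

First, couple the samples from two densities $q,q'$ optimally. Changing one point is a perturbation of rank at most $2$, so the expected spectral distribution functions differ by at most $\|q-q'\|_{L^1}$. The number $\Delta$ changes by at most the same amount. It therefore suffices to prove convergence, and Thm. 3.3, under (C.Density).

Second, split $q$ by a finite partition of unity subordinate to charts, and place the charts disjointly in $\mathbb R^d$. Sampling first a chart and then a point, with $K$ pulled back, preserves the law of $A$, the non-zero spectrum of $T$, and the three conditions. Taking images and preimages of $U,V$ shows that it preserves $\Delta$. So we assume $\Omega\subset\mathbb R^d$.

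Third, multiply $K$ by $\phi(x)\phi(y)$, where $\phi\in C_c^\infty(\Omega)$ is real and equals $1$ near $\operatorname{supp}q$. Then $K$ is bounded, compactly supported and of bounded variation on $\mathbb R^{2d}$. The jump is unchanged where $q(x)q(y)>0$.

### 4.1. Approximation by Oscillatory Kernels

Fix a smooth even $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. For $0<\kappa<1/2$, a band-limited version of $\frac12\mathrm{Sign}$ is

$$S_\kappa(s)=\int\sigma_\kappa(\tau)e^{is\tau}d\tau,\qquad\sigma_\kappa(\tau)=\frac{\chi(\kappa\tau)-\chi(\tau/\kappa)}{2\pi i\tau}.$$

This is a real odd Schwartz function, and $\int_0^\infty S_\kappa>0$. For a kernel $E$, put

$$\omega(E,\delta)=\sup_{|e|\le\delta}\iint|E(x+e,y)-E(x,y)|^2dx\,dy.$$

Let $\mathbf n_x$ be the $x$-component of the unit normal of $\Sigma$. The following lemma is proved in Appendix B.

**Lemma 4.1.** *Let $\epsilon>0$. There are a symmetric open set $\mathcal O$ disjoint from the diagonal, a symmetric defining function $\Phi$ for $\Sigma\cap\mathcal O$, a Hermitian $a\in C_c^\infty(\mathcal O)$, and $S=S_\kappa$, such that $\mathcal M\Phi\ne0$ on $\operatorname{supp}a$, $\Sigma\cap\operatorname{supp}a\subset\Sigma^*$, and*

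$$L_h=a\,S(\Phi/h)$$

*has the following properties for all small $h$.*

1. *$K-L_h=R_h+E_h$, with Hermitian kernels satisfying $\operatorname{rank}R_h\le\epsilon h^{-d}$, $\sup|R_h|\le C$ and $\iint|E_h|^2\le\epsilon h$.*
2. *Under (C.Curved) we can also require that $\omega(K-L_h,h)\le\epsilon h$, and that for all $|e|\le1$ the measures*
$$|a|^2\,\|S(\cdot+e^T\Phi_x)-S\|_{L^2}^2\,\delta_0(\Phi)\quad\text{and}\quad|J|^2|e^T\mathbf n_x|\,\mathcal H|_\Sigma$$
*differ by at most $\epsilon$ in total variation.*

From now on $h\to0$ and $\rho:=nh^d\ge1$. Let $\hat A$ and $\hat L$ be the matrices (1.1) of $K$ and $L_h$, divided by $nh^\alpha$. Put

$$F_{n,h}(t)=h^d\,\#\{j:\lambda_j(\hat A)>t\},$$

and define $F^\epsilon_{n,h}$ in the same way from $\hat L$. For $n=\infty$ and $t>0$, use instead the integral operators on $L^2(\mathsf P)$, divided by $h^\alpha$.

The diagonal of $R_h$ contributes $O(1/(nh^\alpha))=o(1)$ in operator norm, because $\alpha<d$. The normalized matrix of $E_h$ has expected squared Frobenius norm at most $C\epsilon h^{-d}$. By Weyl's inequalities, for each $s>0$, all small $h$ and all $t$,

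$$F_{n,h}(t+s)\le F^\epsilon_{n,h}(t)+Y,\qquad F^\epsilon_{n,h}(t+s)\le F_{n,h}(t)+Y,\qquad\mathbb EY\le C\epsilon(1+s^{-2}).\tag{4.1}$$

Here $Y\ge0$, $C$ depends only on $q$, and $n=\infty$ is allowed when $t>0$.

### 4.2. Moments and Closed Walks

Let $\pi$ be a partition of $\{1,\dots,k\}$ into $v$ blocks. Write $[i]$ for the block of $i$, with $[k+1]=[1]$. Attach a point $x_b\in\mathbb R^d$ to each block $b$ and a number $\tau_i$ to each index $i$. Put

$$\Psi_\pi=\sum_{i=1}^k\tau_i\Phi(x_{[i]},x_{[i+1]}),\qquad B_\pi=\prod_{i=1}^ka(x_{[i]},x_{[i+1]})\sigma_\kappa(\tau_i)\prod_{b\in\pi}q(x_b),$$

$$r=2d(v-1)-k(d-1),\qquad I_\pi(h)=h^{-r/2}\int e^{i\Psi_\pi/h}B_\pi\,dx\,d\tau.$$

Recall that $a$ vanishes on the diagonal. Sorting the terms of the trace by their pattern of equal indices gives

$$h^d\,\mathbb E\operatorname{Tr}\hat L^k=\sum_\pi\frac{n(n-1)\cdots(n-v+1)}{n^v}\,\rho^{v-k}I_\pi(h).\tag{4.2}$$

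**Lemma 4.2.** *For every $\pi$, $I_\pi(h)$ has a finite limit $I_\pi$. It is zero if $r<0$. Otherwise it is given by Eq. (2.2) with $\Psi=\Psi_\pi$, $B=B_\pi$ and $m-r=d(k-v+2)$.*

*Proof.* The case $r<0$ is immediate, so let $r\ge0$. There are $m=dv+k$ variables. Define the outgoing and incoming momenta at step $i$, with cyclic indices, by

$$\xi_i=\tau_i\Phi_x(x_{[i]},x_{[i+1]}),\qquad\zeta_i=-\tau_{i-1}\Phi_y(x_{[i-1]},x_{[i]}).$$

The critical points of $\Psi_\pi$ are the solutions of

$$\Phi(x_{[i]},x_{[i+1]})=0\quad(1\le i\le k),\qquad\sum_{i\in b}\xi_i=\sum_{i\in b}\zeta_i\quad(b\in\pi).\tag{4.3}$$

In particular $\Psi_\pi=0$ there. By Lemma 2.2, it remains to show that at a critical point in $\operatorname{supp}B_\pi$ the Hessian has nullity at most $d(k-v+2)$.

A null vector $(\dot x,\dot\tau)$ solves the linearization of Eq. (4.3). Call $i$ *final* if it is the largest element of a block other than $[1]$. There are $v-1$ final indices. Impose the $d(k-v+2)$ linear conditions

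$$\dot x_{[1]}=0,\qquad\dot\xi_i=0\ \text{ for all non-final }i.$$

We show that they force the null vector to vanish.

Suppose that $\dot x_{[j]}=0$ for $j\le i$ and $\dot\tau_j=0$ for $j<i$, as is the case for $i=1$. If $i$ is not final, then $\dot\xi_i=0$ by assumption. If $i$ is final, each $j\in[i]$ satisfies $2\le j\le i$, so $\dot\zeta_j=0$. Also $\dot\xi_j=0$ for $j<i$. The linearized balance equation of the block $[i]$ then gives $\dot\xi_i=0$ again. In both cases,

$$\Phi_y^T\dot x_{[i+1]}=0,\qquad\dot\tau_i\Phi_x+\tau_i\Phi_{xy}\dot x_{[i+1]}=0.\tag{4.4}$$

Since $\Phi=0$, $\mathcal M\Phi\ne0$ and $\tau_i\ne0$, it follows that $\dot\tau_i=0$ and $\dot x_{[i+1]}=0$. This completes the induction. ∎

The equations (4.3) have a dynamical meaning. The jump set defines a multivalued map $(x,\tau\Phi_x)\mapsto(y,-\tau\Phi_y)$ on phase space. A critical point is a closed trajectory of this map, along which momentum may be redistributed at repeated points.

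### 4.3. Proof of Thm. 3.1

Take $h=n^{-1/d}$, so that $\rho=1$ and $\hat A=n^{-\gamma}A$.

**Step 1. Convergence for the oscillatory kernel.** By Eq. (4.2) and Lemma 4.2, the $k$-th moment of $\mathbb E\,ESD_{\hat L}$ tends to

$$m_k=\sum_{\pi}I_\pi,\tag{4.5}$$

where $\pi$ runs over the partitions of $\{1,\dots,k\}$.

By Lemma 2.1(2), $\hat L=D^{1/2}WD^{1/2}$ with $D=\operatorname{diag}(D_i)$ and $\|W\|\le C$. Hölder's inequality for Schatten norms gives $\operatorname{Tr}\hat L^{2k}\le C^{2k}\sum_iD_i^{2k}$. Given $X_i$, the variable $D_i-1$ is binomial with bounded mean, so $\mathbb Ee^{D_i}\le C$. Thus $m_{2k}\le(Ck)^{2k}$. By Carleman's criterion, these moments determine a law $\mu_\epsilon$, and $\mathbb E\,ESD_{\hat L}\to\mu_\epsilon$.

**Step 2. Removing the approximation.** Take $s=\epsilon^{1/3}$ in Eq. (4.1). For large $n$, the Lévy distance from $\mathbb E\,ESD_{\hat A}$ to $\mu_\epsilon$ is at most $C\epsilon^{1/3}$. Hence $\mathbb E\,ESD_{\hat A}$ is a Cauchy sequence. It converges to a probability measure $\mu$, and $\mu_\epsilon\to\mu$.

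Changing one point changes the spectral distribution function by at most $2/n$. The bounded differences inequality and the Borel–Cantelli lemma give almost sure convergence, much as in [7, Lemma 2.4].

**Step 3. The density.** This step applies to any $q$. Fix $s>1$ and add points until there are $\lfloor sn\rfloor$. By Cauchy interlacing, the number of eigenvalues above $tn^\gamma$ grows by at most $(s-1)n$. In the limit,

$$s\,\mu\big((ts^{-\gamma},\infty)\big)\le\mu\big([t,\infty)\big)+s-1.$$

Hence $\mu((t',t))\le(t/t')^{1/\gamma}-1$ for $0<t'<t$. This gives the density bound on $(0,\infty)$. Apply it to $-K$ for the negative axis. ∎

### 4.4. Proof of Thm. 3.2

In Steps 1–3 we treat the sign $+$.

**Step 1. The Weyl law.** Let $T_h$ be the operator with kernel $h^{-\alpha}L_h$ on $L^2(\mathsf P)$. By Lemma 2.1(1), $\|T_h\|\le C$. For $k\ge2$ we have $h^d\operatorname{Tr}T_h^k=I_\pi(h)$, where $\pi$ is the partition into singletons. So the measures that put mass $h^d\lambda^2$ at each eigenvalue $\lambda$ of $T_h$ converge to a compactly supported finite measure $\nu_\epsilon$. For all but countably many $t>0$,

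$$F^\epsilon_{\infty,h}(t)\to\int_{(t,\infty)}\lambda^{-2}d\nu_\epsilon.\tag{4.6}$$

Use Eq. (4.1) twice and let $\epsilon\to0$. For $0<t<t'$ we obtain

$$\limsup_{h\to0}F_{\infty,h}(t')\le\liminf_{h\to0}F_{\infty,h}(t)<\infty.$$

But $F_{\infty,h}(t)=t^{-\beta}\lambda^\beta\,\#\{j:\lambda_j(T)>\lambda\}$ with $\lambda=th^\alpha$. Letting $t'\downarrow t$ proves (1).

**Step 2. Intermediate eigenvalues.** Let $h\to0$ and $\rho\to\infty$. In Eq. (4.2), only the partition into singletons survives.

The second moment of $h^d\operatorname{Tr}\hat L^k$ is a sum over pairs of closed walks. Pairs with disjoint indices give the square of the limiting mean. Two walks with a common index join into one closed walk of length $2k$, so these pairs contribute $O(h^d)$ by Lemma 4.2. Thus the moments converge in probability.

It follows that $F^\epsilon_{n,h}(t)$ tends in probability to the limit in Eq. (4.6). It is dominated by $t^{-2}h^d\operatorname{Tr}\hat L^2$, which is bounded in $L^2$, so it also converges in $L^1$. By Eq. (4.1) and Step 1,

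$$F_{n,h}(t)\to c_+t^{-\beta}\quad\text{in }L^1,\qquad t>0.\tag{4.7}$$

Take $h=j^{-1/d}$. Then both $\lambda_j(A)/(nh^\alpha)$ and $\lambda_j(T)/h^\alpha$ tend to $c_+^{1/\beta}$, which proves (2).

**Step 3. The tail.** For fixed $\rho$ and $h=(\rho/n)^{1/d}$, Thm. 3.1 gives $\mathbb EF_{n,h}(1)\to\rho\,\mu((\rho^{1/\beta},\infty))$. Given any sequence $\rho_i\to\infty$, choose $n_i$ so large that the error in this limit and $h$ are both below $1/i$. Then Eq. (4.7) proves (3).

**Step 4. Non-triviality.** Suppose that $q(x)q(y)=0$ on $\Sigma^*$. Then $\iint|L_h|^2d\mathsf P\,d\mathsf P=o(h)$, so $m_2=0$. Every $\mu_\epsilon$, and hence $\mu$, is the point mass at $0$.

Otherwise, take a point of $\Sigma^*$ with $q(x)q(y)>0$, a local defining function $\Phi$, and a bump function $a\ge0$ supported very near that point. Put $L=aS_\kappa(\Phi/h)$. Since $S_\kappa$ is odd,

$$\frac1h\iint KL\,d\mathsf P\,d\mathsf P\to\Big(\int_0^\infty S_\kappa\Big)\int Ja\,q(x)q(y)\,\delta_0(\Phi)\ne0.$$

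On $L^2(\mathsf P)$ we have $\|L\|\le Ch^\alpha$ and $\|L\|_F\le Ch^{1/2}$. If $c_++c_-=0$, the singular values of $T$ satisfy $s_j=o(j^{-\alpha/d})$. Since $2\alpha-d=1$, this gives

$$\Big|\iint KL\,d\mathsf P\,d\mathsf P\Big|\le Ch^\alpha\sum_{j\le h^{-d}}s_j+Ch^{1/2}\Big(\sum_{j>h^{-d}}s_j^2\Big)^{1/2}=o(h),$$

a contradiction. ∎

We record one consequence. Split $T$ after its $n$ largest singular values, and note that deleting the diagonal of a matrix at most doubles its trace norm. Since $s_j\le Cj^{-\alpha/d}$,

$$\mathbb E\|A\|_{\rm tr}\le2n\sum_{j\le n}s_j+n^{3/2}\Big(\sum_{j>n}s_j^2\Big)^{1/2}\le Cn^{1+\gamma}.\tag{4.8}$$

### 4.5. Proof of Thm. 3.3

Again $h=n^{-1/d}$, so $n^{2\gamma}=nh$.

**Step 1. The lower bound.** Let $\mathcal H(\Sigma\cap(V\times U))=0$. Let $B$ be the block of $\hat L$ with rows $X_i\in V$ and columns $X_j\in U$. The kernel $|L_h|^2$ has the form (2.1), so Lemma 2.1(3) gives

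$$n^{-1}\mathbb E\|B\|_F^2\le h^{-1}\iint_{V\times U}|L_h|^2d\mathsf P\,d\mathsf P\to0.$$

An $n\times n$ matrix with an $n_1\times n_2$ zero block has nullity at least $n_1+n_2-n$. Hence $\mu_\epsilon\{0\}\ge\mathsf P(U)+\mathsf P(V)-1$. Since $\{0\}$ is closed and $\mu_\epsilon\to\mu$, we get $\mu\{0\}\ge\Delta$.

**Step 2. Locating the approximate null vectors.** For a matrix $B$, put

$$P_\eta(B)=\eta^2(\eta^2+B^*B)^{-1}.$$

Let $\eta$ range over the reciprocals of the positive integers. Pass to a subsequence of $n$ along which, for each $\eta$, the function $y\mapsto\mathbb E[P_\eta(\hat A)_{11}\mid X_1=y]$ has a weak-$*$ limit $w_\eta$ in $L^\infty(\mathsf P)$. By bounded differences, for each bounded Borel $g$,

$$\frac1n\sum_jg(X_j)P_\eta(\hat A)_{jj}\to\int gw_\eta\,d\mathsf P\quad\text{in }L^1.\tag{4.9}$$

As $\eta\downarrow0$, $w_\eta$ decreases to a function $w$. Put $U=\{w>0,\ q>0\}$ and $\mathfrak m=|J|^2q(x)q(y)\mathcal H|_\Sigma$. The $x$-marginal of $\mathbf 1_U(y)\mathfrak m$ has a density with respect to $\mathsf P$. Let $N$ be the set where this density is positive.

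By (C.Curved), the pair $U$ and $V=\{q>0\}\setminus N$ is admissible in the definition of $\Delta$. So it suffices to show

$$\mu\{0\}\le\mathsf P(U)-\mathsf P(N).\tag{4.10}$$

Fix a small $\varepsilon>0$ and let $n_0=\lceil(1-\varepsilon)n\rceil$. For $n_0\le i\le n$, let $B_i$ consist of the first $i$ rows and first $n_0$ columns of $\hat A$. Let $P_i$ be $P_\eta(B_i)$, padded with zeros to size $n\times n$. Let $k_x=n^{-\gamma}(K(x,X_j))_{j\le n}$, a row vector. The next lemma, proved in Appendix B, says that a new row at a point of $N$ is rarely orthogonal to the approximate null space.

**Lemma 4.3.** *For each $s>0$ there are $c,\varepsilon>0$ such that, for every $\eta$,*

$$\limsup_n\max_{n_0\le i\le n}\mathbb E\,\mathsf P\{x\in N:k_xP_ik_x^*\le c\}\le s.$$

**Step 3. Deleting columns.** We claim that for every $t>0$,

$$\liminf_n n^{-1}\mathbb E\operatorname{Tr}P_t(B_n)\ge\mu\{0\}-\varepsilon\mathsf P(U).\tag{4.11}$$

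Let $\Pi$ be the spectral projection of $\hat A$ on $[-\eta,\eta]$, and let $Q$ be the coordinate projection on $\{j>n_0:X_j\notin U\}$. Since $\Pi\le2P_\eta(\hat A)$,

$$\limsup_n n^{-1}\mathbb E\operatorname{Tr}Q\Pi\le2\int_{U^c}w_\eta\,d\mathsf P.$$

Given $0<\theta<1/2$, pass to a subspace of the range of $\Pi$ on which:

- $v_j=0$ whenever $j>n_0$ and $X_j\in U$;
- $|Qv|\le\theta|v|$;
- $Qv$ is orthogonal to the eigenvectors of $\hat A$ with $|\lambda|>\theta^{-1/2}$.

The expected loss of dimension, divided by $n$, is at most

$$\varepsilon\mathsf P(U)+2\theta^{-2}\int_{U^c}w_\eta\,d\mathsf P+\mu\{|\lambda|\ge\theta^{-1/2}\}+o(1).$$

For $v$ in this subspace, $v'=v-Qv$ is supported on the first $n_0$ coordinates. Moreover $|v'|\ge|v|/2$ and $|B_nv'|=|\hat Av'|\le(\eta+\theta^{1/2})|v|$. So the number of singular values of $B_n$ not exceeding $2(\eta+\theta^{1/2})$ is at least the dimension of the subspace. Let $n\to\infty$, then $\eta\to0$, then $\theta\to0$. This proves Eq. (4.11).

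**Step 4. Adding rows.** Put $\ell_i(t)=\log\det(I+t^{-2}B_i^*B_i)$. Then

$$\ell_{i+1}(\eta)-\ell_i(\eta)=\log\big(1+\eta^{-2}k_{X_{i+1}}P_ik_{X_{i+1}}^*\big).$$

The function $x\mapsto k_xP_ik_x^*$ depends only on $X_1,\dots,X_i$. For $\eta^2<c$, Lemma 4.3 therefore gives

$$\liminf_n n^{-1}\mathbb E[\ell_n(\eta)-\ell_{n_0}(\eta)]\ge\varepsilon(\mathsf P(N)-s)\log(c/\eta^2).\tag{4.12}$$

On the other hand, differentiation in $t$ gives

$$\ell_n(\eta)-\ell_{n_0}(\eta)=\ell_n(1)-\ell_{n_0}(1)+\int_\eta^1\frac2t\big(\operatorname{Tr}P_t(B_{n_0})-\operatorname{Tr}P_t(B_n)\big)dt.$$

By Eq. (4.8), $\mathbb E\ell_n(1)\le Cn$. The matrix $B_{n_0}$ is itself a kernel matrix. By Thm. 3.1, $n^{-1}\mathbb E\operatorname{Tr}P_t(B_{n_0})$ has a limit, and this limit tends to $(1-\varepsilon)\mu\{0\}$ as $t\to0$.

By Eq. (4.11) and Fatou's lemma, the left side of Eq. (4.12) is at most

$$\big[\varepsilon(\mathsf P(U)-\mu\{0\})+o(1)\big]\log(1/\eta^2)\qquad(\eta\to0).$$

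Thus $\mathsf P(N)-s\le\mathsf P(U)-\mu\{0\}$. Since $s$ is arbitrary, Eq. (4.10) follows. ∎

## 5. Summary and Discussion

For kernels with jumps across a smooth hypersurface, in fixed dimension $d\ge2$, the spectrum has a limit on the scale $n^{(d-1)/(2d)}$. Under the conditions of Thms. 3.2 and 3.3, the curvature of the jump set decides whether the limit is trivial, its periodic orbits determine the tails, and a matching problem on it determines the mass at the origin.

Our description of $\mu$ is less explicit than the cubic equation of [7], and we have no closed equation for its Stieltjes transform. We also do not know whether the density is bounded near the origin, or what the local eigenvalue statistics are.

When the jump set is nowhere curved, the bulk lies on a smaller scale, which our theorems do not identify in general. Sometimes it can be found by removing redundant coordinates, as for the sign kernel in $\mathbb R^p$. For the alignment kernel one should pass to the quotient by rotations; we have not computed the curvature there. Unbounded singularities such as $|x^Ty|^{-r}$, and the case $d=1$, are not covered.

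## Appendix A. Lemmas in Sec. 2

*Proof of Lemma 2.1.* (1) Hörmander's theorem [15] states that an operator with kernel $e^{i\varphi(u,v)/h}g(u,v)$ on $\mathbb R^m$ has norm at most $Ch^{m/2}$, provided $g\in C_c^\infty$ and $\det\varphi_{uv}\ne0$ on its support. For a fixed phase and support, $C$ depends on finitely many derivatives of $g$.

Take $u=(s,x)$, $v=(t,y)$ and $\varphi=st\Phi(x,y)$, so that $\det\varphi_{uv}=(st)^d\mathcal M\Phi$. Take $g=s\phi(s)b(x,y,st)$, where $\phi\in C_c^\infty(1,2)$ has integral $1$. Integrating this kernel in $s$ and $t$, which range over bounded sets, gives $b_h$.

(2) Let $H_h$ be the Sobolev space with squared norm $\sum_{|\iota|\le d}\|(h\partial)^\iota g\|_{L^2}^2$. Sobolev's inequality on each cube gives

$$\sum_iD_i^{-1}|g(x_i)|^2\le Ch^{-d}\|g\|_{H_h}^2.$$

Applying $h\partial_x$ or $h\partial_y$ preserves the form (2.1). So by (1), $b_h$ maps the dual of $H_h$ to $H_h$ with norm at most $Ch^\alpha$. Composing with the sampling map and its adjoint gives both bounds.

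(3) The first bound holds because $|b_h|\le C(1+|\Phi|/h)^{-2}$ and $\Phi_x\ne0$ near $\{\Phi=0\}$. Next write

$$h^{-1}b_h=\int b(x,y,h\lambda)e^{i\lambda\Phi}d\lambda,$$

and use a smooth dyadic partition in $\lambda$. By (1), the piece $|\lambda|\approx2^l$, $l\ge1$, has norm at most $C2^{-l(d-1)/2}$, uniformly in $h$. These bounds are summable. Each piece, including the one near $\lambda=0$, converges in Hilbert–Schmidt norm as $h\to0$. The limit is therefore compact, and Fourier inversion identifies its kernel. ∎

*Proof of Lemma 2.2.* Away from $\mathcal C$ the integral is $O(h^\infty)$. By a partition of unity, we may work near one point of $\mathcal C$. Rotate to coordinates $(u,w)\in\mathbb R^r\times\mathbb R^{m-r}$ in which $\Psi_{uu}$ is invertible. Let $u(w)$ solve $\Psi_u=0$, and put $\psi(w)=\Psi(u(w),w)$. Non-degenerate stationary phase with parameters [16, Thm. 7.7.6] gives

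$$h^{-r/2}\int e^{i\Psi/h}B=(2\pi)^{r/2}\int e^{i\psi(w)/h}\,\frac{e^{i\pi\operatorname{sgn}(\Psi_{uu})/4}B}{|\det\Psi_{uu}|^{1/2}}\bigg|_{u=u(w)}dw+O(h).$$

On the open set $\{\nabla\psi\ne0\}$, the image under $\psi$ of an absolutely continuous measure is absolutely continuous. This part tends to zero by the Riemann–Lebesgue lemma. The rest of the integral is over the points corresponding to $\mathcal C$, where $\psi=0$. This proves convergence.

Almost everywhere on $\{\nabla\psi=0\}$ we have $\psi''=0$. At such points $\Psi''=(I,-u')^T\Psi_{uu}(I,-u')$. So $\Psi''$ has the signature of $\Psi_{uu}$, and $\det'\Psi''=\det\Psi_{uu}\cdot\det(I+u'u'^T)$. The area element of the graph of $u$ is $\det(I+u'u'^T)^{1/2}dw$, which gives Eq. (2.2). ∎

## Appendix B. Lemmas in Sec. 4

*Proof of Lemma 4.1.* Call a family of kernels *$\epsilon$-small* if it has a decomposition as in (1), not necessarily Hermitian. Smallness parameters add under sums, and taking Hermitian parts at most doubles them.

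Let $E$ be a uniformly bounded family of kernels supported in a fixed compact set. Averaging it in $x$ over cubes of diameter $\Lambda h$ gives a kernel of rank at most $C(\Lambda h)^{-d}$. By Jensen's inequality, the squared error is at most $C\omega(E,\Lambda h)$. Hence

$$\omega(E,\Lambda h)\le\epsilon'h\ \text{ for small }h\quad\Longrightarrow\quad E\text{ is }C(\Lambda^{-d}+\epsilon')\text{-small}.\tag{B.1}$$

**Step 1. Isolating the jump.** For a bounded function $E$ of bounded variation, the measure $|DE|$ vanishes on $\mathcal H$-null sets. On a smooth hypersurface it equals the modulus of the jump times $\mathcal H$ [2, Lemma 3.76, Thm. 3.77]. In particular $|J|\mathcal H|_\Sigma$ is finite. It gives no mass to the diagonal, since $d<2d-1$.

Cover the off-diagonal part of $\{J\ne0\}$ by countably many small open sets. Choose each to be disjoint from its mirror image, and such that within it $J\ne0$ and $\Sigma$ is the graph of one coordinate over the others.

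Given $\theta>0$, inner regularity provides finitely many compact pieces of these graphs which, together with their mirror images, are disjoint and carry all but $\theta/2$ of the mass. Take disjoint neighborhoods of them, forming a symmetric set $\mathcal O$. On each neighborhood let $\Phi$ be the coordinate minus the graph function, and extend $\Phi$ to the mirror image by symmetry.

Orient $J$ by $\Phi$. Choose a Hermitian $a_0\in C_c^\infty(\mathcal O)$ with $|a_0|\le\sup|J|$ and $\int_\Sigma|J-a_0|\,d\mathcal H\le\theta$.

Put $E=K-\frac12a_0\,\mathrm{Sign}\,\Phi$. Then $|DE|(\Sigma\cup Z)\le\theta$, so some neighborhood of $\Sigma\cup Z$ has $|DE|$-mass at most $2\theta$. For small $\delta$, a smaller neighborhood contributes at most $4\theta\delta\sup|E|$ to $\omega(E,\delta)$. Outside it the increments of $E$ are uniformly $o(1)$, so the contribution is $o(1)\,\delta\,|DE|(\mathbb R^{2d})$. Thus

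$$\omega(E,\delta)\le C\theta\delta\quad\text{for small }\delta,\tag{B.2}$$

where $C$ depends only on $\sup|K|$.

**Step 2. Discarding the flat part.** Let $K_\flat=\frac12a_0\,\chi(\mathcal M\Phi/\ell)\,\mathrm{Sign}\,\Phi$, with $0<\ell<1$. We show that $K_\flat$ is $C\ell^{1/(d+1)}$-small, with $C$ independent of $\ell$.

Treat each neighborhood separately. After relabeling coordinates, and exchanging $x$ and $y$ if necessary, $\Phi=y_1-\psi(x,y')$. Extend $\psi$ with bounded derivatives from a neighborhood of the relevant compact set. Then $\mathcal M\Phi=\pm\det(\psi_x,\psi_{xy'})$, which does not depend on $y_1$.

Divide the range of $y'$ into $O(\ell^{1-d})$ cubes of side $\ell$. For a cube with center $y'_0$, give $\mathbb R^d$ the Riemannian metric

$$|v|_x^2=|\psi_x(x,y_0')^Tv|^2+\ell^2|\psi_{xy'}(x,y_0')^Tv|^2+\ell^4|v|^2.$$

By Taylor's formula, $\psi(\cdot,y')$ is $C$-Lipschitz in this metric for every $y'$ in the cube. By the Cauchy–Binet formula, the volume element is at most $C(\ell^{d-1}|\mathcal M\Phi(x,y_0')|+\ell^d)$.

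For $y'$ in the cube, $K_\flat$ vanishes unless $x$ lies in a bounded set on which $|\mathcal M\Phi(x,y'_0)|\le C\ell$. A small neighborhood of that set has volume $O(\ell^d)$ in the new metric. So for small $\delta$ the set has a $\delta$-net of at most $C\ell^d\delta^{-d}$ points. On this set, replace $x$ by its nearest net point.

Summing over cubes, we obtain a bounded kernel of rank at most $C\ell\delta^{-d}$. For fixed $(x,y')$, the replacement changes the sign only on a $y_1$-interval of length $C\delta$. It changes the smooth factor by $O_\ell(\delta)$. The squared error is thus at most $C\delta+O_\ell(\delta^2)$. Take $\delta=\ell^{1/(d+1)}h$.

**Step 3. Limiting the frequencies.** Put $a=a_0(1-\chi(\mathcal M\Phi/\ell))$ and

$$g(s)=\frac1{2\pi}\int\chi(\tau)\frac{\sin s\tau}{\tau}d\tau.$$

Then $S_\kappa(s)=g(s/\kappa)-g(\kappa s)$, and both $g'$ and $\frac12\mathrm{Sign}-g$ decay rapidly. We have

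$$\tfrac12a\,\mathrm{Sign}\,\Phi-L_h=a\,(\tfrac12\mathrm{Sign}-g)\big(\Phi/(\kappa h)\big)+a\,g(\kappa\Phi/h).$$

The first term has squared $L^2$ norm at most $C_a\kappa h$. The gradient of the second has squared $L^2$ norm at most $C_a(1+\kappa/h)$. For $\Lambda\ge1$ and small $h$, therefore,

$$\omega(\tfrac12a\,\mathrm{Sign}\,\Phi-L_h,\Lambda h)\le C_a\Lambda^2\kappa h.\tag{B.3}$$

Choose $\Lambda$ large, and then $\theta$, $\ell$ and $\kappa$ small, in that order. Eqs. (B.1)–(B.3) and Step 2 prove (1).

Under (C.Curved), we cover only $\Sigma^*$ in Step 1, by sets on which $\mathcal M\Phi\ne0$. We skip Step 2 and take $a=a_0$. Eqs. (B.2) and (B.3) give the first claim of (2). For the second, Plancherel's identity shows that $\|S_\kappa(\cdot+t)-S_\kappa\|_{L^2}^2\to|t|$ as $\kappa\to0$, locally uniformly in $t$. Also $|e^T\Phi_x|\delta_0(\Phi)=|e^T\mathbf n_x|\mathcal H$ on $\Sigma\cap\mathcal O$, and $\int_\Sigma\big||a|^2-|J|^2\big|\,d\mathcal H\le C\theta$. ∎

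*Proof of Lemma 4.3.* The idea is to compare the rows at two points much closer than the spacing of the sample. For their difference, the quadratic form of $P_i$ is given essentially by its diagonal.

Write $P=P_i$, so that $0\le P\le I$. Deleting a row or a column of $B$ changes $P_\eta(B)$, padded with zeros, by a matrix of rank at most one and norm at most one. This has two consequences.

- $\|P-P_\eta(\hat A)\|_{\rm tr}\le2\varepsilon n$.
- For each $j$ there is a matrix $0\le P^{(j)}\le I$, independent of $X_j$ and with zero $j$-th row and column, such that $\|P-P^{(j)}\|_{\rm tr}\le2$.

We use only these properties, so all estimates are uniform in $i$.

**Step 1. Differences of rows.** Apply Lemma 4.1(2) with $\epsilon=\theta$. Fix $M\ge1$, put $\delta=h/M$, and let $|e|\le1$. Define

$$u(x,y)=(n\delta)^{-1/2}a\,\big[S(\Phi/\delta+e^T\Phi_x)-S(\Phi/\delta)\big],\qquad u_x=(u(x,X_j))_{j\le n}.$$

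We have $L_\delta(x+\delta e,y)=aS(\Phi/\delta+e^T\Phi_x)+O(\delta)$ and $(n\delta)^{-1/2}=\sqrt M\,n^{-\gamma}$. Hence

$$\mathbb E\int\big|u_x-\sqrt M(k_{x+\delta e}-k_x)\big|^2d\mathsf P\le C\theta+o(1),\tag{B.4}$$

where $C$ depends only on $q$.

Let $\mathcal U$ be the operator with kernel $u$ on $L^2(\mathsf P)$. Let $\mathbf U:\mathbb C^n\to L^2(\mathsf P)$ be the map $v\mapsto u_xv$. Let $D_*$ be the largest number of sample points in a cube of the grid $\delta\mathbb Z^d$, so that $\mathbb ED_*^2=O(\log^2n)$. The kernel $(n\delta)^{1/2}u$ has the form (2.1) at scale $\delta$. Lemma 2.1 gives

$$\sup|u|^2\le\frac{C_\theta}{n\delta},\qquad\sup_y\int|u(x,y)|^2d\mathsf P(x)\le\frac{C_\theta}n,\qquad\|\mathcal U\|^2\le\frac{C_\theta}{M^dn^2},\qquad\|\mathbf U\|^2\le\frac{C_\theta D_*}n,\tag{B.5}$$

with $C_\theta$ independent of $M$ and $e$. In particular $\|\mathbf U\|_F^2\le C_\theta$.

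For a constant $\lambda>0$, put

$$f_e(x)=\frac{\lambda}{\lambda+u_xPu_x^*},\qquad\Gamma=\mathbf U^*f_e\mathbf U.$$

Then

$$\operatorname{Tr}P\Gamma=\int f_e\,u_xPu_x^*\,d\mathsf P\le\lambda.\tag{B.6}$$

Define $f_e^{(j)}$ in the same way from $P^{(j)}$. It is independent of $X_j$, and

$$\int|f_e-f_e^{(j)}|\,d\mathsf P\le2\|\mathbf U\|^2/\lambda.\tag{B.7}$$

**Step 2. The off-diagonal part of $\Gamma$.** Let $\mathbf U_j$ be $\mathbf U$ without its $j$-th column. The off-diagonal part of column $j$ of $\Gamma$ is $\mathbf U_j^*[f_e\,u(\cdot,X_j)]$.

Replacing $f_e$ by $f_e^{(j)}$ changes this vector by one of squared norm at most $2\lambda^{-1}\|\mathbf U\|^4\sup|u|^2$. The expectation of this bound is $o(n^{-2})$, since $n\delta=n^{1-1/d}/M$. After the replacement, the expectation of the squared norm over $X_j$ equals

$$\|\mathbf U_j^*f_e^{(j)}\mathcal U\|_F^2\le C_\theta M^{-d}n^{-2}.$$

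Since $\|P\|_F\le\sqrt n$, the off-diagonal entries contribute at most $C_\theta M^{-d/2}+o(1)$ in modulus to $\mathbb E\operatorname{Tr}P\Gamma$.

**Step 3. The diagonal part of $\Gamma$.** We have $n\Gamma_{jj}=(\mathcal R_\delta f_e)(X_j)\le C_\theta$, where

$$(\mathcal R_\delta f)(y)=n\int f(x)|u(x,y)|^2d\mathsf P(x).$$

So replacing $P$ by $P_\eta(\hat A)$ changes $\sum_jP_{jj}\Gamma_{jj}$ by at most $C_\theta\varepsilon$.

By Lemma 2.1(3), $\mathcal R_\delta$ converges in norm on $L^2(\mathsf P)$ to a compact operator $\mathcal R$, whose kernel is the first measure in Lemma 4.1(2). Let $\mathcal R'$ be a finite-rank operator built from bounded functions. Replacing $f_e$ by $f_e^{(j)}$ and using Eqs. (B.5) and (B.7), we get

$$\mathbb E\big|((\mathcal R_\delta-\mathcal R')f_e)(X_j)\big|\le\|\mathcal R-\mathcal R'\|+o(1).$$

Apply Eq. (4.9) to the finitely many functions spanning the range of $\mathcal R'$, and then let $\mathcal R'\to\mathcal R$. This gives

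$$\mathbb E\sum_jP_\eta(\hat A)_{jj}\Gamma_{jj}=\mathbb E\int w_\eta\,\mathcal Rf_e\,d\mathsf P+o(1).$$

Now use $w_\eta\ge w$, Lemma 4.1(2), Step 2 and Eq. (B.6). Integrate over $e$, where $de$ is the uniform probability measure on the unit ball. By dominated convergence,

$$\iint\mathbb Ef_e(x)\,w(y)\,|e^T\mathbf n_x|\,d\mathfrak m\,de\le\lambda+C\theta+C_\theta(M^{-d/2}+\varepsilon)+o(1).\tag{B.8}$$

**Step 4. Conclusion.** On $\Sigma^*$ we have $\mathbf n_x\ne0$, so $w(y)|e^T\mathbf n_x|>0$ almost everywhere for the measure $\mathbf 1_U(y)\,d\mathfrak m\,de$. Hence $\mathbf 1_N(x)\,d\mathsf P\,de$ is absolutely continuous with respect to the $(x,e)$-marginal of the measure in Eq. (B.8). Neither measure depends on the parameters.

Given $s'>0$, there is therefore a $\lambda>0$ with the following property: if the left side of Eq. (B.8) is at most $4\lambda$, then

$$\iint\mathbf 1_N\,\mathbb Ef_e\,d\mathsf P\,de\le s'.\tag{B.9}$$

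Choose $\theta$ with $C\theta\le\lambda\min(1,s'/2)$. Then choose $M$ and $\varepsilon$ with $C_\theta(M^{-d/2}+\varepsilon)\le\lambda$. Eq. (B.9) now holds for large $n$.

Put $c=\lambda s'/(8M)$ and $G=\{x\in N:k_xPk_x^*\le c\}$. If both $x$ and $x+\delta e$ lie in $G$, then

$$1-f_e(x)\le\lambda^{-1}\Big(8Mc+2\big|u_x-\sqrt M(k_{x+\delta e}-k_x)\big|^2\Big).$$

By Eqs. (B.4) and (B.9),

$$\mathbb E\iint\mathbf 1_G(x)\mathbf 1_G(x+\delta e)\,d\mathsf P\,de\le3s'+o(1).$$

Finally, cover $\operatorname{supp}q$ by $O(\delta^{-d})$ disjoint cubes $I$ of diameter $\delta$. The double integral is at least $C^{-1}\delta^{-d}\sum_I\mathsf P(G\cap I)^2$. By the Cauchy–Schwarz inequality, this is at least $C^{-1}\mathsf P(G)^2$, with $C$ depending only on $q$. Thus $(\mathbb E\,\mathsf P(G))^2\le3Cs'+o(1)$. Take $s'=s^2/(3C)$. The resulting $c$ and $\varepsilon$ do not depend on $\eta$. ∎
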